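# Lower Bounds on Adversarial Robustness from Universal Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport determines the smallest loss that a classifier can achieve against an adversary who tailors a perturbation to each example. For two Gaussian classes and a convex constraint, Bhagoji, Cullina and Mittal showed that tailoring is unnecessary, because a fixed translation of each class is an optimal attack. Sparse, patch and sticker constraints are not convex, and for them this conclusion can fail.

We prove that it holds again after a polylogarithmic increase in budget, for *every* constraint that is closed under reducing the magnitudes of individual coordinates. If input-dependent attacks reduce all classifiers to chance, then every classifier is reduced to near chance by one fixed vector per class, each a sum of $O(\log^8 d)$ allowed perturbations. A quantitative version holds at every level of loss. The result extends to dependent subgaussian noise with a Gaussian component, and to independent non-Gaussian features whose log-likelihood ratios are comparable to their total variation distances.

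We also show that order $\sqrt{\log d}$ summands can be necessary. Without the condition on coordinates, polynomially many can be necessary.

## 1 Introduction

An evasion adversary changes an example at test time in order to cause a misclassification. Information-theoretic lower bounds usually let this adversary inspect the example, including all of its noise, before it chooses a perturbation. Many attacks of practical concern have no such access. A universal perturbation [2] is computed once and added to every input, and an adversarial patch [3] is printed before the photograph is taken. This leads to a basic question: *how much of the unavoidable adversarial loss is due to the adversary seeing the input?*

Bhagoji, Cullina and Mittal [1] expressed the optimal adversarial loss as a transportation cost between the two classes. For Gaussian classes and a convex, symmetric perturbation set, they proved that the optimal plan translates each class by a constant and then pairs points in place. In that setting, seeing the input is worth nothing.

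Their argument uses convex duality, so it does not apply to adversaries who alter a few pixels, place patches, or choose among several threat models. Even for $\ell_0$ constraints, the lower bounds of Delgosha et al. [4] use an attack that reads each coordinate before deciding whether to change it.

In this paper, we answer the question, up to a polylogarithmic factor in budget, for all *solid* perturbation sets. A set is solid if it contains every vector whose coordinates are bounded in magnitude by those of one of its members. Examples include all $\ell_p$ balls with $0\le p\le\infty$, the vectors supported on any prescribed family of masks, and all unions and intersections of such sets.

**What do these results imply?** First, in our data models, a defense against universal perturbations exists only if a defense against input-dependent perturbations of polylogarithmically smaller budget exists. Second, the attack can be added to a scene before the sensor noise, so the lower bound applies to an adversary with no access to the recorded image. Third, the phenomenon depends on the coordinate structure of the constraint. We construct a union of subspaces for which seeing the input is worth a polynomial factor.

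**Contributions:** i) We show that the mean of any subgaussian distribution on a solid set can be concealed by input-independent perturbations (Theorem 1). ii) We deduce that universal attacks nearly match the optimal transport bound for Gaussian data and for a broad class of independent features (Theorems 2 and 3). iii) We show that neither solidity nor a growing number of summands can be dispensed with (Theorem 4).

## 2 Preliminaries and Notation

| Symbol | Usage |
|---|---|
| $X_1,X_{-1}$ | Examples in $\mathbb R^d$ from two equally likely classes |
| $\mathcal B$, $\mathcal B^{(n)}$ | Perturbation set, and the set of sums of $n$ of its elements |
| $\Vert x\Vert$, $\vert x\vert$ | Euclidean norm, and coordinatewise absolute value |
| $G$, $Q$ | Standard Gaussian vector, and the upper tail of $\mathcal N(0,1)$ |

Inequalities, minima and positive parts of vectors are taken coordinatewise. Each $G$ is independent of the other variables unless stated otherwise. A nonempty set $\mathcal B$ is **solid** if $b\in\mathcal B$ and $|b'|\le|b|$ imply $b'\in\mathcal B$. A vector $X$ is **$s$-subgaussian** if $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{s^2\|w\|^2/2}$ for all $w$.

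We compare the optimal losses against two adversaries:

$$L^*(\mathcal B)=\inf_h\frac12\sum_{y=\pm1}\Pr[\exists b\in\mathcal B:\ h(X_y+b)\ne y],$$

$$L^{\rm univ}(\mathcal B)=\inf_h\frac12\sum_{y=\pm1}\sup_{b\in\mathcal B}\Pr[h(X_y+b)\ne y].$$

Here $h$ ranges over all Borel classifiers, and outer probability is used where needed. Clearly $L^{\rm univ}(\mathcal B)\le L^*(\mathcal B)\le\frac12$. We define $\alpha^*\in[0,\infty]$ by

$$L^*(\mathcal B)=\tfrac12e^{-(\alpha^*)^2/2}.$$

We use two elementary bounds. If some coupling has $X_1-X_{-1}\in\mathcal B-\mathcal B$ with probability $p$, then $L^*(\mathcal B)\ge p/2$. This is the easy direction of [1, Theorem 1]. If $V_1,V_{-1}$ are random elements of $\mathcal B$ that are independent of the examples, then averaging over them gives

$$L^{\rm univ}(\mathcal B)\ge\tfrac12\big(1-\mathrm{TV}(X_1+V_1,\ X_{-1}+V_{-1})\big).\tag{1}$$

Bound (1) also holds for randomized classifiers.

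## 3 Universal Perturbations from Regular Distributions

**Section Roadmap:** We first turn the absence of a robust classifier into a random perturbation with subgaussian fluctuations. Adding that perturbation blindly need not work, since the learner may locate it through its higher moments and discard the affected coordinates. We therefore introduce *regular* distributions, whose higher moments can be cancelled. Finally, we use solidity to replace a subgaussian distribution by a few regular ones. The four lemmas are proved in Appendix A.

### 3.1 Subgaussian perturbations

**Lemma 1.** *Let $X_1,X_{-1}$ be $s$-subgaussian, and let $\mu=(\mathbb EX_1-\mathbb EX_{-1})/2$. For every $\alpha>\alpha^*$ there is a finitely supported random vector $Z$ in $(\mathcal B-\mathcal B)/2$ such that*

$$\mathbb Ee^{\langle w,\mu-Z\rangle}\le e^{\alpha^2/2+s^2\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^d.\tag{2}$$

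If $\mathcal B$ is solid, then $(\mathcal B-\mathcal B)/2$ is solid and is contained in $\mathcal B^{(2)}$.

### 3.2 Regular distributions

**Definition 1.** A finitely supported vector $Z$ is **$\rho$-regular** if $Y=Z+\rho G$ satisfies the Poincaré inequality

$$\operatorname{Var}g(Y)\le2\rho^2\,\mathbb E\|\nabla g(Y)\|^2$$

for all locally Lipschitz $g$ with $g(Y)\in L^2$.

Constant vectors are regular. Taking $g$ to be a coordinate shows that $\operatorname{Var}Z_i\le\rho^2$.

If $A$ is diagonal with entries in $[-1,1]$, then $AZ$ is also $\rho$-regular. Indeed, $AZ+\rho G$ has the law of $AY+(I-A^2)^{1/2}\rho G'$. This is the image of the independent pair $(Y,\rho G')$ under a linear contraction.

Every finitely supported distribution splits into regular components at a controlled cost in mutual information.

**Lemma 2.** *For every finitely supported $Z$ and every $\rho>0$, there is a finitely valued $U$ such that $Z$ is $\rho$-regular conditionally on each value of $U$, and*

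$$I(U;Z)\le2I(U;Z+\rho G)\le\mathbb E\|Z-\mathbb EZ\|^2/\rho^2.$$

**Definition 2.** Fix a solid set $\mathcal Z$ and a noise level $\sigma$. A vector $t$ is **$(n,\eta)$-hidden** if there are finitely supported $V,V'$ in $\mathcal Z^{(n)}$ with

$$\mathrm{TV}(t+V+\sigma G,\ V'+\sigma G)\le\eta.$$

Adding an independent vector cannot increase total variation. Hence the sum of an $(n,\eta)$-hidden vector and an $(n',\eta')$-hidden vector is $(n+n',\eta+\eta')$-hidden, at the same noise level.

**Lemma 3.** *Let $Z$ be $\rho$-regular with values in $\mathcal Z$. For an integer $k\ge1$, put $R=\lceil4\rho\sqrt{k+2}/\sigma\rceil$. Then $\mathbb EZ$ is $\big(16R(k+1)^4,\ R(k+1)\sqrt d\,2^{-k}\big)$-hidden.*

### 3.3 Nonnegative perturbations

We measure how visible a random perturbation is by the relative entropy

$$F_Z(\tau)=D(\sqrt\tau Z+G\,\|\,G)=\tfrac\tau2\mathbb E\|Z\|^2-I(Z;\sqrt\tau Z+G).$$

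The I-MMSE identity [22] states that the derivative of this mutual information is half the minimum mean squared error of estimating $Z$. Thus

$$F_Z'(\tau)=\tfrac12\,\mathbb E\big\|\mathbb E[Z\mid\sqrt\tau Z+G]\big\|^2.$$

In particular, $F_Z$ is convex, $F_Z(0)=0$, and $F_Z(\tau)\ge\tau\|\mathbb EZ\|^2/2$.

The next lemma says that a mixture of *nonnegative* regular distributions is hardly more visible than the mixture of their means.

**Lemma 4.** *Let $(Z,M)$ be finitely supported, with $Z\ge0$. Suppose that, conditionally on each value of $M$, the vector $Z$ is $\rho$-regular with mean $M$. If $\theta\in(0,1]$, $\eta\in(0,1/6]$ and $\sqrt\tau\le\theta/(25\rho\log^{3/2}(1/\eta))$, then*

$$F_Z(\tau)\le F_M\big((1+\theta)^3\tau\big)+15\,\tau d\rho^2\sqrt\eta/\theta.$$

We can now state the main technical result. Below, $C$ denotes a universal constant.

**Theorem 1.** *Let $\mathcal Z\subseteq\mathbb R^d$ be solid, let $0<\sigma\le s$, and let $\varepsilon\in(0,1/2]$. Suppose that a finitely supported $Z$ in $\mathcal Z$ satisfies (2) with $\alpha\ge0$. Then, for some*

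$$n\le C\,\frac{s}{\sigma\sqrt\varepsilon}\,\log^8\frac{2ds}{\varepsilon\sigma},\tag{3}$$

*there are finitely supported $V_1,V_{-1}$ in $\mathcal Z^{(n)}$ such that*

$$\mathrm{TV}(\mu+V_1+\sigma G,\ -\mu+V_{-1}+\sigma G)\le1-2Q(s\alpha/\sigma)+\varepsilon.$$

*Proof.* It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. Set

$$\Lambda=\log\frac{2ds}{\varepsilon\sigma},\qquad\rho=s\sqrt{2/\varepsilon},\qquad\delta=\varepsilon\sigma,\qquad K=\Big\lceil\log_2\frac{2ds^2}{\delta^2}\Big\rceil.$$

Let $\mathcal P_0$ be the set of nonnegative vectors in $\mathcal Z$. Let $\mathcal P_{j+1}$ be the set of means of $\rho$-regular vectors with values in $\mathcal P_j$. Diagonal contractions preserve regularity, so each $\mathcal P_j$ is closed downward in the nonnegative orthant.

*Step 1: there is a vector $t$ near $\mu$ with $|t|\in\mathcal P_K$.*

Put $Z_0=Z$. Given $Z_j$, apply Lemma 2 to $|Z_j|$. Generate the resulting variable $U_j$ from $|Z_j|$ alone, and put $Z_{j+1}=\mathbb E[Z_j\mid U_j]$. Since $|Z_{j+1}|\le\mathbb E[\,|Z_j|\mid U_j]$, induction gives $|Z_j|\in\mathcal P_j$. By Jensen's inequality, every $Z_j$ satisfies (2).

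Let $e_j=\mathbb E\|\mu-Z_j\|^2$. The total variance of $|Z_j|$ is at most $e_j$, so $I(U_j;Z_j)\le e_j/\rho^2$.

Let $D_u$ be the relative entropy of the law of $Z_j$ given $U_j=u$ with respect to its unconditional law. The variational formula for entropy and (2) give

$$\langle w,\mu-\mathbb E[Z_j\mid U_j=u]\rangle\le D_u+\alpha^2/2+s^2\|w\|^2/2.$$

Optimizing over $w$ and averaging over $u$ yields

$$e_{j+1}\le s^2\alpha^2+2s^2I(U_j;Z_j)\le s^2\alpha^2+\varepsilon e_j.$$

To bound $e_0$, multiply (2) by $e^{-s^2\|w\|^2/2}$ and average over $w\sim\mathcal N(0,s^{-2}I)$. This gives $\mathbb Ee^{\|\mu-Z\|^2/(4s^2)}\le2^{d/2}e^{\alpha^2/2}$, so $e_0\le2s^2\alpha^2+2ds^2$.

It follows that $e_K\le(1+4\varepsilon)s^2\alpha^2+\delta^2$. Some value $t$ of $Z_K$ therefore satisfies

$$|t|\in\mathcal P_K,\qquad\|\mu-t\|\le(1+2\varepsilon)s\alpha+\delta.\tag{4}$$

*Step 2: every $p\in\mathcal P_K$ is the mean of a perturbation of low visibility.*

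By the definition of $\mathcal P_K$, there is a finitely supported martingale $P_K=p,P_{K-1},\dots,P_0$ with $P_j\in\mathcal P_j$, in which $P_j$ is $\rho$-regular given $P_{j+1}$. Define $\theta,\eta,\tau$ by

$$\theta=\frac1{5K},\qquad150K^2d\rho^2\sqrt\eta=\delta^2,\qquad\tau^{-1/2}=200K\rho\log^{3/2}(1/\eta).$$

Since $(1+\theta)^{3K}\le2$, Lemma 4 applies to each of the $K$ steps. Iterating it gives

$$\mathbb EP_0=p,\qquad F_{P_0}(\tau)\le\tau(\|p\|^2+\delta^2).\tag{5}$$

Orthogonality of martingale increments also gives $\mathbb E\|P_0-p\|^2\le Kd\rho^2$.

*Step 3: one regular distribution captures a constant fraction of $p$.*

Suppose that $\|p\|\ge\delta$. Apply Lemma 2 to $P_0$ at scale $\rho'=2/\sqrt\tau$. Write $m_u$ and $F_u$ for the mean and the visibility of $P_0$ given $U=u$. For every $r\ge0$,

$$\mathbb EF_U(r)=F_{P_0}(r)+I(U;\sqrt rP_0+G).$$

Put $A=\mathbb EF_U(\tau)$. Lemma 2, this identity at $r=\tau/4$, and convexity of $F_u$ give

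$$I(U;P_0)\le2\,\mathbb EF_U(\tau/4)\le A/2.$$

The identity at $r=\tau$ and data processing then give $A\le F_{P_0}(\tau)+A/2$. By (5),

$$\tfrac\tau2\,\mathbb E\|m_U\|^2\le A\le4\tau\|p\|^2.$$

Since $\mathbb Em_U=p$, we obtain $\mathbb E\|p-m_U/8\|^2\le\frac78\|p\|^2$.

Choose a value $u$ that satisfies this bound, and put $m=\min(p,m_u/8)$. By diagonal contraction, $m$ is the mean of a $\rho'$-regular vector in $\mathcal P_0$. Moreover,

$$p-m\in\mathcal P_K,\qquad\|p-m\|^2\le\tfrac78\|p\|^2.$$

*Step 4: conclusion.*

Start with $p=|t|$. Step 2 provides $z\in\mathcal P_0$ with $\|p-z\|\le\rho\sqrt{Kd}$. Subtract $\min(p,z)$, which is the mean of a constant vector in $\mathcal P_0$. The remainder lies in $\mathcal P_K$ and has norm at most $\rho\sqrt{Kd}$.

Apply Step 3 until the remainder has norm less than $\delta$. This takes $O(\Lambda)$ rounds. After restoring the signs of $t$, we have a vector $t'$ with $\|t-t'\|\le\delta$ that is a sum of $O(\Lambda)$ means of $\rho'$-regular vectors in $\mathcal Z$.

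Both $K$ and $\log(1/\eta)$ are $O(\Lambda)$, so $\rho'=O(s\varepsilon^{-1/2}\Lambda^{5/2})$. Apply Lemma 3 to each summand, with $k$ a sufficiently large multiple of $\lceil\Lambda\rceil$. This shows that $2t'$ is $(n,\varepsilon)$-hidden, with $n$ as in (3). Let $V_1,V_{-1}$ be the two vectors from Definition 2.

Put $r=\mu-t'$. The law of $\mu+V_1+\sigma G$ is within $\varepsilon$ of the law of $-\mu+2r+V_{-1}+\sigma G$. The latter is within $1-2Q(\|r\|/\sigma)$ of the law of $-\mu+V_{-1}+\sigma G$.

With $x=s\alpha/\sigma$, (4) gives $\|r\|/\sigma\le x+2\varepsilon(1+x)$. The standard Gaussian density satisfies $(1+x)\varphi(x)\le3/4$. Hence $2Q(\|r\|/\sigma)\ge2Q(x)-3\varepsilon$. ∎

## 4 Gaussian data: Universal loss

**Problem setup:** Let $X_y=y\mu+\xi+\sigma G$. The vector $\xi$ models variation within a class. It has the same law for both labels, and its coordinates may be dependent. Assume that $\xi+\sigma G$ is $s$-subgaussian, which forces $s\ge\sigma$. The isotropic Gaussian model is the case $\xi=0$, $s=\sigma$.

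**Theorem 2.** *For every solid $\mathcal B$ and every $\varepsilon\in(0,1/2]$, there is an $n$ satisfying (3) such that*

$$L^{\rm univ}(\mathcal B^{(n)})\ \ge\ Q\left(\frac s\sigma\sqrt{2\log\frac1{2L^*(\mathcal B)}}\right)-\varepsilon.$$

*Proof.* We may assume that $\alpha^*<\infty$. Choose $\alpha>\alpha^*$ with $Q(s\alpha/\sigma)\ge Q(s\alpha^*/\sigma)-\varepsilon/2$. Apply Lemma 1, and then Theorem 1 with $\mathcal Z=(\mathcal B-\mathcal B)/2\subseteq\mathcal B^{(2)}$. Adding the independent vector $\xi$ does not increase total variation, so (1) gives the result. ∎

### 4.1 Special cases

**Gaussian classes:** When $s=\sigma$, an optimal loss of $\frac12e^{-(\alpha^*)^2/2}$ against the input-dependent adversary becomes a loss of at least $Q(\alpha^*)-\varepsilon$ against the universal one. In particular, $L^*=\frac12-o(1)$ implies $L^{\rm univ}\ge\frac12-\varepsilon-o(1)$, with $n=O_\varepsilon(\log^8d)$.

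Rescaling coordinates preserves solidity, so the same holds for every nonsingular diagonal covariance. For a general covariance, we may take $s/\sigma$ to be the square root of its condition number.

**Connected stickers:** Consider a $W\times W$ image, where $W\ge2$ is a power of two and $d=W^2$. Let $\xi=0$ and $\mu=m\mathbf 1$, with $\sigma/W\le m\le\sigma$. By Hoeffding's inequality, a majority vote of pixel signs withstands arbitrary changes to $md/(10\sigma)$ pixels, with loss $e^{-\Omega(m^2d/\sigma^2)}$. We show that a *universal, connected* perturbation of only polylogarithmically larger area forces loss $0.49$.

Let $H=2^J$ be the largest power of two that is at most $\sigma/m$. Cut the image into strips of $H$ rows. In column $x$ of each strip, select the pixel in row

$$\sum_{j<J}2^j\beta_{j,\lfloor x/2^j\rfloor},$$

where the $\beta$'s are fair bits, independent within and across strips. Let $Z$ equal $mH$ on the selected pixels and zero elsewhere. Then $\mathbb EZ=\mu$.

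Reveal the bits in decreasing order of $j$. Each bit changes the conditional mean of $Z$ by a random sign times a vector of squared norm $(mH)^2/2$. Within one level, these vectors have disjoint supports. Hence (2) holds with $\alpha=0$ and $s=\sigma\sqrt{\log_2W}$.

The selected pixels of a strip can be joined using at most $WJ$ further pixels, and the first column joins the strips. This gives a connected mask of area $O((md/\sigma)\log d)$. Unions of these masks are connected, because they share the first column. Theorem 1, applied to the vectors supported on one such mask, and (1) prove the claim.

## 5 Independent features: Universal stickers

When the adversary overwrites features, the data need not contain any Gaussian noise. Let class $y$ have law $\bigotimes_{i\le d}P_{y,i}$ on a product of standard Borel spaces, and let $\mathcal F$ be any nonempty family of subsets of $\{1,\dots,d\}$.

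The input-dependent adversary sees the example, chooses $S\in\mathcal F$, and replaces the features in $S$. Write its optimal loss as $\frac12e^{-(\alpha^*)^2/2}$. An **$n$-sticker** consists of a fixed subset of a union of $n$ members of $\mathcal F$, together with fixed replacement values on that subset.

**Theorem 3.** *Let $\delta_i=\mathrm{TV}(P_{1,i},P_{-1,i})$. Suppose that $|\log(dP_{1,i}/dP_{-1,i})|\le\kappa\delta_i$ for all $i$, where $\kappa\ge1$. For $\varepsilon\in(0,1/2]$, there is an $n\le C\kappa\varepsilon^{-1/2}\log^8(2d\kappa/\varepsilon)$ with the following property. For every classifier, there is one $n$-sticker for each label such that the classifier's loss is at least $Q(\kappa\alpha^*)-\varepsilon$.*

The hypothesis holds with constant $\kappa$ for binary features whose probabilities are bounded away from $0$ and $1$. It also holds for bounded shifts of standard Laplace or logistic features.

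*Proof.* Assume that $\alpha^*<\infty$. Choose $A_i$ with $P_{1,i}(A_i)-P_{-1,i}(A_i)=\delta_i$, and map an example to the vector $(2\kappa\mathbf 1[x_i\in A_i])_i$. Both transformed classes are $\kappa$-subgaussian. Half the difference of their means is $\mu=(\kappa\delta_i)_i$.

Let $\mathcal B$ consist of the vectors supported on a member of $\mathcal F$. Any classifier for the transformed problem gives one for the original problem with no larger loss. Lemma 1 therefore applies for every $\alpha>\alpha^*$. Taking $\alpha$ close to $\alpha^*$ and applying Theorem 1 with $\sigma=1$, we obtain $V_1,V_{-1}\in\mathcal B^{(n)}$ with

$$\mathrm{TV}(\mu+V_1+G,\ -\mu+V_{-1}+G)\le1-2Q(\kappa\alpha^*)+2\varepsilon.$$

We now convert Gaussian coordinates back into features. Let $\Phi=1-Q$. A square contains its inscribed disc, so $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, or equivalently $4\Phi(x)Q(x)\le e^{-x^2/2}$. The derivative of $\log(\Phi/Q)$ therefore exceeds $1$.

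For $\mu_i>0$, put $p=\Phi(\mu_i)$, so that $p/(1-p)\ge e^{\mu_i}$. By hypothesis,

$$R_{y,i}=\frac{pP_{y,i}-(1-p)P_{-y,i}}{2p-1}$$

is a probability measure. The kernel $x\mapsto R_{\operatorname{sgn}x,\,i}$ sends $\mathcal N(y\mu_i,1)$ to $P_{y,i}$ for both labels. For $\mu_i=0$, use a constant kernel.

Apply these kernels independently to the coordinates of $y\mu+V_y+G$. Given $V_y$, the outputs are independent, and those with $V_{y,i}=0$ have their natural laws. The output thus has the law of a natural example carrying an independent random $n$-sticker. Total variation has not increased, and averaging over the stickers completes the proof. ∎

## 6 Limits of universal perturbations

**Theorem 4.** *There are sequences of problems $X_y\sim\mathcal N(y\mu,I_d)$ in which $L^*(\mathcal B)\to\frac12$ and $L^{\rm univ}(\mathcal B^{(n)})\to0$, in each of the following cases:*

1. *$\mathcal B$ is an $\ell_0$ ball and $n=\lfloor\sqrt{\log d}/4\rfloor$.*
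2. *$\mathcal B$ is a finite union of linear subspaces and $n\ge d^{1/16}/21$.*

The proof is in Appendix B. In the second construction, every change to an informative coordinate leaves a trace in an auxiliary block. An adversary who sees the noise can blend the trace into it, while a universal adversary cannot. A solid constraint would allow the adversary to omit the trace.

## 7 Related work and Concluding Remarks

**Optimal adversarial loss:** The transport formulation is due to Bhagoji et al. [1] and was developed further by Pydi and Jog [5]. Dobriban et al. [6] and Dan et al. [7] study Gaussian data under convex constraints. The closest work on a nonconvex constraint is that of Delgosha et al. [4], who obtain asymptotically matching bounds for input-dependent $\ell_0$ attacks with diagonal covariance. Our comparison covers every solid constraint, and its attack does not see the input.

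**Universal perturbations:** Moosavi-Dezfooli et al. [8] derive universal perturbations from geometric assumptions on a given decision boundary. Our assumptions concern the data, and the conclusion applies to every classifier.

**Oblivious and adaptive contamination:** Blanc and Valiant [9] prove an equivalence between such adversaries for samples, at a polynomial cost in sample size. Canonne et al. [10] separate them for composite mean testing. We treat a single example under an arbitrary solid constraint, and pay in budget. The Fourier statistic in Theorem 4(1) comes from work on estimating a null distribution [11, 12].

**Sources of the techniques:**

- Lemma 1 adapts the minimax argument of Dadush et al. [13].
- Hua, Song and Tudose [14] write every centered subgaussian vector, after scaling, as a sum of three dependent Gaussians. We need perturbations that are independent of the noise, and do not use their theorem.
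- Lemma 2 combines the information bottleneck [15] with its second-order relation to maximal correlation [16]. Related decompositions appear in [17, 18], and Li and Zadik [19] also connect Poincaré inequalities with Gaussian channels.
- Lemma 3 uses moment matching [20] and an iterated Poincaré inequality, as in Fathi's higher-order Stein kernels [21].
- The interpolation in Lemma 4 is modeled on Kahane's comparison inequality [24].

### 7.1 Concluding remarks

For isotropic Gaussian data and solid constraints, the worst-case value of seeing the input lies between $\sqrt{\log d}$ and $\log^8d$ in budget, up to constants. We have not determined the correct exponent. For convex constraints, the exact result of [1] remains stronger than Theorem 2.

Our proof establishes existence and does not give an efficient algorithm for finding the perturbations. We also do not know whether the likelihood-ratio condition in Theorem 3 is necessary.

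## References

[1] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[2] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. CVPR, 2017.

[3] T. Brown, D. Mané, A. Roy, M. Abadi, J. Gilmer. Adversarial patch. Preprint, 2017.

[4] P. Delgosha, H. Hassani, R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

[5] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.

[6] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[7] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.

[8] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: a geometric perspective. ICLR, 2018.

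[9] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.

[10] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS, 2023.

[11] J. Jin, T. T. Cai. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. JASA, 2007.

[12] S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. Preprint, 2024.

[13] D. Dadush, S. Garg, S. Lovett, A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. Theory of Computing, 2019.

[14] D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[15] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[16] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. Preprint, 2013.

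[17] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[18] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

[19] S. Li, I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

[20] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[21] M. Fathi. Higher-order Stein kernels for Gaussian approximation. Studia Math., 2021.

[22] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[23] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields, 1997.

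[24] J.-P. Kahane. Sur le chaos multiplicatif. Ann. Sci. Math. Québec, 1985.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Put $\mu_y=\mathbb EX_y$, $\mathcal D=\mu-(\mathcal B-\mathcal B)/2$, and $e_w(x)=e^{\langle w,x\rangle-s^2\|w\|^2/2}$. Define

$$M=\inf_\nu\sup_w\int e_w\,d\nu,$$

where $\nu$ ranges over finitely supported laws on $\mathcal D$. Then $1\le M<\infty$. It suffices to show that $L^*(\mathcal B)\le1/(2M)$.

The subprobability measures on $\mathbb R^d$ form a weak-\* compact convex set, and $w\mapsto e_w(x)$ is continuous and vanishes at infinity. The minimax theorem for bilinear functions therefore provides a subprobability measure $\pi$ such that

$$\Psi(x):=\int e_w(x)\,\pi(dw)\ge M\qquad\text{for all }x\in\mathcal D.$$

The function $\Psi$ is finite, nonnegative and convex. Subgaussianity gives $\mathbb E\Psi(\pm(X_y-\mu_y))\le1$.

For $t\in(0,2M)$, let $A_t=\{x:\Psi(\mu_1-x)<t\}$. Predict $1$ exactly on the open set $A_t+\mathcal B$. A robust error on $X_1$ requires $\Psi(\mu_1-X_1)\ge t$.

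A robust error on $X_{-1}$ requires $X_{-1}+b'=x+b$ for some $x\in A_t$ and $b,b'\in\mathcal B$. In that case,

$$\tfrac12(X_{-1}-\mu_{-1})+\tfrac12(\mu_1-x)=\mu-\tfrac12(b'-b)\in\mathcal D.$$

Convexity then forces $\Psi(X_{-1}-\mu_{-1})>2M-t$. For $t$ uniform on $(0,2M)$, each of the two error probabilities has average at most $1/(2M)$. ∎

### A.2 Proof of Lemma 2

Let $Y=Z+\rho G$. Among all finite decompositions $\sum_u\lambda_u\nu_u$ of the law of $Z$, maximize

$$J=I(U;Y)-\tfrac12I(U;Z).$$

Up to a constant, $J=\sum_u\lambda_u\phi(\nu_u)$. Here $\phi(\nu)$ is half the entropy of $\nu$ minus the differential entropy of $\nu*\mathcal N(0,\rho^2I)$. This function is continuous on a finite simplex. The convex hull of its graph is therefore compact, and the maximum is attained.

A constant $U$ has $J=0$, so a maximizer satisfies $I(U;Z)\le2I(U;Y)$. The second stated inequality follows from $I(U;Y)\le I(Z;Y)\le\mathbb E\|Z-\mathbb EZ\|^2/(2\rho^2)$.

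Now condition on $U=u$, and let $f(Z)$ have mean zero. Splitting $\nu_u$ equally into $(1\pm tf)\nu_u$ changes $J$ by

$$\frac{\lambda_ut^2}2\Big(\mathbb E\big[\mathbb E[f(Z)\mid Y]^2\big]-\tfrac12\mathbb Ef(Z)^2\Big)+O(t^4).$$

By maximality, conditional expectation given $Y$ has squared norm at most $\frac12$ on mean-zero functions of $Z$. Its adjoint satisfies the same bound. Combining this with the Gaussian Poincaré inequality gives

$$\operatorname{Var}g(Y)=\mathbb E\operatorname{Var}(g(Y)\mid Z)+\operatorname{Var}\mathbb E[g(Y)\mid Z]\le\rho^2\mathbb E\|\nabla g(Y)\|^2+\tfrac12\operatorname{Var}g(Y).$$

Rearranging proves regularity. ∎

### A.3 Proof of Lemma 3

We move $k+1$ coefficients so that their sum changes while their next $k$ power sums stay fixed.

**The coefficients.** Let $x_0,\dots,x_k$ be the zeros of the Chebyshev polynomial $T_{k+1}$. Their Lagrange polynomials are

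$$\frac{1+2\sum_{j=1}^kT_j(x_i)T_j(x)}{k+1},$$

and these are bounded by $2$ on $[-1,1]$. Thus every polynomial $q$ of degree at most $k$ satisfies $\|q\|_\infty\le2\sum_i|q(x_i)|$ on this interval.

Suppose that $|c_i-x_i|\le1/(4(k+1)^3)$ for all $i$. Then $c_i\in[-1,1]$, and Markov's inequality $\|q'\|_\infty\le k^2\|q\|_\infty$ gives $\|q\|_\infty\le4\sum_i|q(c_i)|$. Hence the $c_i$ are distinct, and their Lagrange polynomials satisfy $|\ell_i(0)|\le4$.

The differential equation $\dot c_i=\ell_i(0)$ with $c_i(0)=x_i$ therefore has a solution in this region up to time $T=1/(16(k+1)^3)$. Along it,

$$|\dot c_i|\le4,\qquad\sum_i\dot c_i\,q(c_i)=q(0)\quad\text{whenever }\deg q\le k.\tag{6}$$

In particular, $\sum_ic_i$ increases at unit speed and $\sum_ic_i^2$ is constant.

**An expansion for regular vectors.** Put $m=\mathbb EZ$, $Y=Z-m+\rho G$ and $P=2\rho^2$. Tensor norms below are Hilbert–Schmidt norms. Let $f:\mathbb R^d\to\mathbb R^d$ be smooth with bounded derivatives.

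Solving from the highest degree downward gives a unique polynomial map $\pi_f$ of degree at most $k$ such that

$$\mathbb E\nabla^j\pi_f(Y)=\mathbb E\nabla^jf(Y)\qquad(0\le j\le k).$$

It depends linearly on the tensors on the right. Applying the Poincaré inequality $k+1$ times gives

$$\mathbb E\|f(Y)-\pi_f(Y)\|^2\le P^{k+1}\sup\|\nabla^{k+1}f\|^2.$$

Also $\mathbb E\|Y\|^2\le Pd$. By Cauchy–Schwarz, there are linear functionals $A_j$, depending only on $k$ and the law of $Y$, such that

$$\Big|\mathbb E\langle f(Y),Y\rangle-\sum_{j=1}^kA_j\big(\mathbb E\nabla^jf(Y)\big)\Big|\le\sqrt d\,P^{(k+2)/2}\sup\|\nabla^{k+1}f\|.\tag{7}$$

There is no term with $j=0$, because $\mathbb EY=0$.

**The attack.** Let $Y_i=Z_i-m+\rho G_i$, for $0\le i\le k$, be independent copies of $Y$. Put $S=R^{-1}\sum_ic_iY_i$ and

$$\sigma_1^2=\sigma^2-R^{-2}\rho^2\sum_ic_i^2.$$

This number is constant along the path and is at least $\sigma^2/2$.

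For a Borel set $E$, let $g(x)=\Pr[x+\sigma_1G\in E]$. Parseval's identity for Hermite polynomials gives $\|\nabla^jg(x)\|\le\sqrt{j!}/\sigma_1^j$.

Apply (7) to $f_i(y)=\mathbb E[\nabla g(S)\mid Y_i=y]$. We have

$$\mathbb E\nabla^jf_i(Y)=(c_i/R)^j\,\mathbb E\nabla^{j+1}g(S).$$

The sum in (7) therefore equals $q(c_i)$, where $q$ does not depend on $i$, has degree at most $k$, and satisfies $q(0)=0$. By (6), these terms cancel in

$$\frac d{dt}\mathbb Eg(S)=\frac1R\sum_i\dot c_i\,\mathbb E\langle\nabla g(S),Y_i\rangle.$$

The remainders give

$$\Big|\frac d{dt}\mathbb Eg(S)\Big|\le4(k+1)\sqrt d\left(\frac{\sqrt{P(k+2)}}{R\sigma_1}\right)^{k+2}\le(k+1)\sqrt d\,2^{-k}.$$

Now $V(t)=R^{-1}\sum_ic_i(t)Z_i$ lies in $\mathcal Z^{(k+1)}$, and $S+\sigma_1G$ has the law of

$$V(t)-R^{-1}\Big(\sum_ic_i(t)\Big)m+\sigma G.$$

Comparing times $0$ and $T$ shows that $Tm/R$ is $\big(k+1,\ T(k+1)\sqrt d\,2^{-k}\big)$-hidden. Adding $R/T=16R(k+1)^3$ copies proves the lemma. ∎

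### A.4 Proof of Lemma 4

Write $\ell=\log(1/\eta)$. We first show that a noisy observation barely increases any coordinate of the posterior mean.

**Claim.** *Let $Z\ge0$ be $\rho$-regular with mean $m$, and let $O=Z+\lambda G$ with $\lambda\ge25\rho\ell^{3/2}/\theta$. Then $\Delta=(\mathbb E[Z\mid O]-(1+\theta)m)_+$ satisfies $\mathbb E\|\Delta\|^2\le15d\rho^2\sqrt\eta$.*

We use the following consequence of a Poincaré inequality with constant $P$ [23]. Every $a$-Lipschitz function $\psi$ satisfies

$$\Pr[|\psi-\mathbb E\psi|>u]\le6e^{-u/(a\sqrt P)}.\tag{8}$$

Write $O=Y+\lambda'G'$, where $Y$ is the smoothed vector of Definition 1 and $\lambda'=\sqrt{\lambda^2-\rho^2}\ge24\rho\ell^{3/2}/\theta$. Fix $i$. Let $E$ be the set of observations on which $\Delta_i>0$, and put $q(y)=\Pr[y+\lambda'G'\in E]$. We may assume that $E$ has positive measure.

For a unit vector $e$, the mean of $\langle e,G'\rangle$ given $y+\lambda'G'\in E$ is $\lambda'\partial_eq/q$. Jensen's inequality gives $\exp(u\lambda'\partial_eq/q)\le e^{u^2/2}/q$ for every $u$. Hence

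$$\lambda'\|\nabla q\|\le q\sqrt{2\log(1/q)}\le(q+\eta)\sqrt{2\ell}.$$

For the last inequality when $q<\eta$, note that $q\sqrt{\log(1/q)}$ is increasing on $(0,\eta]$. Thus $\psi=\log(q+\eta)$ is $\sqrt{2\ell}/\lambda'$-Lipschitz.

Let $c=e^{\mathbb E\psi(Y)}$, so that $c\le\mathbb Eq(Y)+\eta$. By (8) with $u=\theta/4$, the inequality

$$|q(Y)+\eta-c|\le\theta c/2$$

holds outside an event of probability at most $6\eta^3\le\eta^2$. Its left side is always at most $1$.

Nonnegativity and regularity give $\mathbb E|Z_i-m_i|\le\min(2m_i,\rho)$. Using Cauchy–Schwarz on the exceptional event, we obtain

$$\mathbb E[(Z_i-m_i)q(Y)]=\mathbb E[(Z_i-m_i)(q(Y)+\eta-c)]\le\theta m_i\,\mathbb Eq(Y)+2\rho\eta.$$

This says that $\mathbb E\Delta_i\le2\rho\eta$. Jensen's inequality and (8) also give $\mathbb E\Delta_i^3\le\mathbb E|Y_i-m_i|^3\le102\rho^3$. Therefore

$$\mathbb E\Delta_i^2\le(\mathbb E\Delta_i\cdot\mathbb E\Delta_i^3)^{1/2}\le15\rho^2\sqrt\eta.$$

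Summing over $i$ proves the claim.

**Interpolation.** Consider the pair of observations

$$\mathcal O=(\sqrt rZ+G,\ \sqrt{r'}M+G'),$$

and let $\Gamma(r,r')$ be its relative entropy with respect to $(G,G')$. Applying the I-MMSE identity to each observation, conditionally on the other, gives

$$\partial_r\Gamma=\tfrac12\mathbb E\|\mathbb E[Z\mid\mathcal O]\|^2,\qquad\partial_{r'}\Gamma=\tfrac12\mathbb E\|\mathbb E[M\mid\mathcal O]\|^2.$$

For $0<r\le\tau$, apply the claim conditionally on $M$. Given $M$, the second observation carries no further information about $Z$. The tower property then gives

$$0\le\mathbb E[Z\mid\mathcal O]\le(1+\theta)\,\mathbb E[M\mid\mathcal O]+\mathbb E[\Delta\mid\mathcal O].$$

Because these vectors are nonnegative, the inequality passes to their norms. Using $(a+b)^2\le(1+\theta)a^2+2b^2/\theta$, we obtain

$$\partial_r\Gamma\le(1+\theta)^3\,\partial_{r'}\Gamma+15d\rho^2\sqrt\eta/\theta.$$

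Integrate along $r'=(1+\theta)^3(\tau-r)$ for $0\le r\le\tau$. The endpoint values of $\Gamma$ are $F_M((1+\theta)^3\tau)$ and $F_Z(\tau)$. ∎

## B Proof of Theorem 4

**Part 1.** Let $m=d^{-1/4}$ and $\mu=m\mathbf 1$. Let $\mathcal B$ consist of the vectors with at most $k=\lceil d^{3/4}\rceil$ nonzero coordinates.

Couple the two classes maximally and independently in each coordinate. A coordinate differs with probability at most $0.8m$. Hence $X_1-X_{-1}\in\mathcal B$ with probability tending to one, and $L^*(\mathcal B)\to\frac12$.

Put $\omega=\sqrt{\log d}/2$, so that $n\le\omega/2$. Classify by the sign of $T(x)=\sum_i\sin(\omega x_i)$. For every fixed $b\in\mathcal B^{(n)}$,

$$y\,\mathbb ET(X_y+b)\ge e^{-\omega^2/2}\big((d-nk)\sin(\omega m)-nk\big)\ge\big(\tfrac12-o(1)\big)\,\omega\,d^{5/8}.$$

The variance is at most $d$. Chebyshev's inequality shows that the error tends to zero uniformly in $b$.

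**Part 2.** Let $r$ tend to infinity through multiples of $20$. Form $r^3$ groups, each containing one signal coordinate and a block of $D=r^{13}$ auxiliary coordinates. Thus $d=r^3(D+1)$. Let $\mu$ equal $1/r$ on the signal coordinates and zero elsewhere.

Write a perturbation as $(u_i,v_i)_{i\le r^3}$, with $u_i\in\mathbb R$ and $v_i\in\mathbb R^D$. It belongs to $\mathcal B$ if both of the following hold:

- At most $2r^2$ groups are nonzero.
- For every $i$, the vector $v_i-(u_i/r^2)\mathbf 1$ has at most $D/r$ nonzero entries.

This set is a finite union of subspaces.

*The input-dependent attack.* Couple the signal coordinates maximally and independently, and call their differences $u_i$. Each is nonzero with probability at most $0.8/r$. With probability tending to one, at most $2r^2$ of them are nonzero and all satisfy $|u_i|\le r$.

Given the signal coordinates, couple each pair of auxiliary entries independently. Both entries can be made standard Gaussian, with difference equal to $u_i/r^2$ except with probability at most $0.4|u_i|/r^2$. This preserves both class distributions. A Chernoff bound shows that $X_1-X_{-1}\in\mathcal B$ with probability tending to one. Thus $L^*(\mathcal B)\to\frac12$.

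*The defense against universal attacks.* Let $n=r/20$, which is at least $d^{1/16}/21$ for large $r$. A fixed perturbation in $\mathcal B^{(n)}$ touches at most a tenth of the groups. In every group, at least $0.95D$ entries of $v_i$ equal $u_i/r^2$. Therefore

$$|u_i|\ge1/r\quad\Longrightarrow\quad\|v_i\|^2\ge0.95\,r^7.$$

Discard each group whose observed auxiliary block has squared norm greater than $D+r^7/2$. By chi-squared and Gaussian tail bounds, with probability $1-r^3e^{-\Omega(r)}$ this keeps every untouched group and discards every group with $|u_i|\ge1/r$.

Output the sign of the sum of the retained signal coordinates. The retained set is independent of the noise in those coordinates. Conditionally on a retained set as above, $y$ times the sum is Gaussian with mean at least $0.9r^2$ and variance at most $r^3$. The error is therefore at most $Q(0.9\sqrt r)+r^3e^{-\Omega(r)}$, which tends to zero. ∎
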